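# Noise Collapse in the Linear-Gaussian Beta Process Model under Weak Feature Dependence

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the linear-Gaussian latent feature model with a beta process prior and an unknown noise variance, in fixed dimension, as the sample size grows. The data come from finitely many binary features plus Gaussian noise. The loadings are rationally independent, and the joint law of the features is close to a product law with marginals other than 0, 1/2 and 1. We prove that the posterior of the noise variance converges to the true value if the features are exactly independent, and to zero otherwise. In the second case the fitted features interpolate the data. The same collapse occurs under small bounded perturbations of the data density in generic directions, and for every data distribution with bounded support. Truncating the stick-breaking construction after any number of groups does not prevent it. A fixed bound on the total mass, such as a fixed number of atoms, keeps the posterior near the true noise level when the dependence is weak enough.

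## 1. Introduction

The beta process (Hjort, 1990) is the mixing measure of the Indian buffet process (Thibaux and Jordan, 2007; Griffiths and Ghahramani, 2011). It is used so that the data can decide how much of their variation is due to latent features. Building on Paisley et al. (2010), Paisley and Jordan (2016) construct it from a constant $\alpha>0$ and a diffuse measure $\mu$ of mass $\gamma$ as

$$H=\sum_{i=1}^\infty H_i,\qquad H_i=\sum_{j=1}^{C_i}V_{ij}^{(i)}\prod_{l<i}\bigl(1-V_{ij}^{(l)}\bigr)\,\delta_{\theta_{ij}},\tag{1}$$

with independent $C_i\sim\mathrm{Pois}(\gamma)$, $V_{ij}^{(l)}\sim\mathrm{Beta}(1,\alpha)$ and $\theta_{ij}\sim\mu/\gamma$. They study two finite approximations. The truncation $H^{(R)}$ keeps the first $R$ groups. The sieve $H^{[K]}$ has $K>\gamma$ independent atoms with $\mathrm{Beta}(\alpha\gamma/K,\alpha(1-\gamma/K))$ weights.

The error of such approximations is usually measured on data drawn from the prior (Doshi-Velez et al., 2009; Paisley and Jordan, 2016; Campbell et al., 2019; Nguyen et al., 2024). Li and Campbell (2021) bound the posterior error of truncation for observed networks, and Chen et al. (2016) prove contraction rates for Indian buffet priors. These results do not say what the posterior learns when the features are dependent, a situation common enough to have prompted other priors (Doshi-Velez and Ghahramani, 2009).

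We answer this for the noise level of the linear-Gaussian model in fixed dimension. Take finitely many features with rationally independent loadings, and a joint law near a product law with marginals other than 0, 1/2 and 1. The posterior then finds the true noise level if the features are independent. Otherwise it concludes that there is no noise at all (Theorem 2). This happens although the true noise is exactly Gaussian, and however weak the dependence is.

The reason is that many small features can imitate Gaussian noise while changing its shape, to first order, in any polynomial direction. A best fit that retains some noise must therefore have exactly Gaussian residuals. We show that weakly dependent features make this impossible.

That misspecified posteriors follow Kullback–Leibler minimizers is classical (Berk, 1966; Kleijn and van der Vaart, 2006). The closest negative results that we know are those of Miller and Harrison (2014) and Cai et al. (2021) on the number of mixture components, and of Grünwald and van Ommen (2017) on overfitting in regression with misspecified noise. We know of no earlier result on the collapse proved here.

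Section 2 defines the model and reduces collapse to the nonexistence of a best fit. Section 3 approximates Gaussian noise by finitely many features. Section 4 states the main theorems and proves collapse. Section 5 treats truncations and the case of independent features. Two technical lemmas are proved in the appendix.

## 2. Beta processes and the linear-Gaussian model

We take $\Theta=\mathbb R^D$ and assume that $\mu$ has a continuous positive density. The atoms of $H$ form a Poisson process with mean measure $\nu(d\theta,d\pi)=\alpha\pi^{-1}(1-\pi)^{\alpha-1}d\pi\,\mu(d\theta)$. We write $\varphi_s$ for the $N(0,s^2I)$ density, $\varphi=\varphi_1$, and $g^b(y)=g(y-b)$. Constants $C$ may change from line to line.

**Definition 1 (Linear-Gaussian model).** Let $\sigma$ be independent of $H$, with a continuous positive density on $(0,\infty)$. Given $H$, let $X_1,\dots,X_N$ be independent Bernoulli processes with parameter $H$, and put

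$$S_n=\int\theta\,X_n(d\theta),\qquad Y_n\mid S_n,\sigma\sim N(S_n,\sigma^2I).$$

If $P_H$ is the law of $S_n$ given $H$, then $Y_n$ has conditional density $\varphi_\sigma*P_H$.

The posterior $\Pi(\cdot\mid Y_{1:N})$ is evaluated on i.i.d. data from a law $P_0$ with finite second moment. We say that **the noise collapses** if $\Pi(\sigma\ge\delta\mid Y_{1:N})\to0$ almost surely for every $\delta>0$.

**Definition 2 (Bernoulli sums and best fits).** A *feature* is a pair $(\pi,\theta)\in[0,1]\times\mathbb R^D$. A *Bernoulli sum* is the law of a finite sum $b+\sum_jz_j\theta_j$ with independent $z_j\sim\mathrm{Bern}(\pi_j)$. Let $\mathcal B$ be the set of Bernoulli sums, and let $\bar{\mathcal B}$ be its vague closure among subprobability measures. Put

$$\mathcal F_s=\{\varphi_s*P:P\in\bar{\mathcal B}\},\qquad\mathcal F=\bigcup_{s>0}\mathcal F_s,\qquad\ell(f)=\int\log f\,dP_0 .$$

A *best fit* to $P_0$ is a maximizer of $\ell$ over $\mathcal F$.

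The set $\bar{\mathcal B}$ is compact and metrizable, and it contains every $P_H$. It is closed under convolution with Bernoulli sums and hence, by the central limit theorem, with Gaussian laws. Thus $\mathcal F\subset\bar{\mathcal B}$, and $\varphi_\sigma*P_H\in\mathcal F_\delta$ whenever $\sigma\ge\delta$. Replacing $(\pi,\theta)$ by $(1-\pi,-\theta)$ only translates a Bernoulli sum. We call this *flipping* the feature.

The first lemma uses the compactness method of Kiefer and Wolfowitz (1956).

**Lemma 1 (A criterion for collapse).** *Let the prior be $H$, or $H^{(R)}$ with any $R=R_N\ge1$, or $H^{[K]}$ with $K=K_N\to\infty$. If $P_0$ has no best fit, then the noise collapses.*

*Proof.* For each $y$, the function $P\mapsto\log(\varphi_\delta*P)(y)$ is continuous from $\bar{\mathcal B}$ to $[-\infty,\infty)$, and it is bounded above uniformly in $y$. So $\ell$ attains a maximum $\ell_\delta$ on $\mathcal F_\delta$. Take suprema of this function over small neighborhoods, choose a finite subcover, and apply the strong law. This gives

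$$\limsup_N\ \sup_{f\in\mathcal F_\delta}\frac1N\sum_n\log f(Y_n)\le\ell_\delta\quad\text{a.s.}$$

Since there is no best fit, $\ell(\varphi_s*P_1)>\ell_\delta$ for some $s>0$ and $P_1\in\bar{\mathcal B}$. For $(P,\sigma)$ near $(P_1,s)$ we have $|\log(\varphi_\sigma*P)(y)|\le C(1+|y|^2)$. By dominated convergence we may take $P_1\in\mathcal B$, and we may find a neighborhood $\mathcal U$ of $(P_1,s)$ with

$$\int\inf_{\mathcal U}\log(\varphi_\sigma*P)\,dP_0>\ell_\delta .$$

The posterior probability of $\{\sigma\ge\delta\}$ therefore decays exponentially, provided the prior probability of $\mathcal U$ stays bounded below.

Regard the shift of $P_1$ as a feature of weight one. It suffices that the random measure have one atom near each feature of $P_1$, and that its other atoms have small total weight. In (1), require that the first group supply these atoms, that groups $2,\dots,r$ be empty, and that the later groups have small total weight. Their expected total weight is $\gamma(\alpha/(1+\alpha))^r$, so this event has positive probability for large $r$. The same event serves for every $R$.

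For the sieve, the atoms of weight above $\epsilon$ converge in law to a Poisson process with mean measure $\nu$ restricted to $\{\pi>\epsilon\}$. Given these atoms, the others have expected total weight $O(\epsilon)$. $\square$

## 3. A finite approximation of Gaussian noise

By Cramér's theorem, a Gaussian law has no two-point convolution factor. Nevertheless, Bernoulli sums can match any finite number of its moments and can move those moments in any direction. The use of rational weights below resembles the construction of averaging sets by Seymour and Zaslavsky (1984).

**Lemma 2 (Moments near the Gaussian).** *For each $d\ge2$ there is a neighborhood of the vector of moments of $\varphi$ of orders $1,\dots,d$ in which every point is the moment vector of a Bernoulli sum. These sums can be supported in one fixed ball.*

*Proof.* Let $E$ be the space of polynomials in $t\in\mathbb R^D$ spanned by the monomials of degrees $2,\dots,d$. Let $\kappa_n(\pi)$ be the $n$th cumulant of $\mathrm{Bern}(\pi)$. The cumulants of a feature $x=(\pi,\theta)$ with $0<\pi<1$, and those of $\varphi$, are encoded by

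$$c(x)=\sum_{n=2}^d\kappa_n(\pi)\frac{(\theta\cdot t)^n}{n!},\qquad c_0=\frac{|t|^2}2 .$$

We claim that $c_0$ is interior to the convex cone generated by the $c(x)$. Otherwise some nonzero linear functional $\lambda$ satisfies $\lambda(c(x))\ge0$ for all $x$, and $\lambda(c_0)\le0$. Put $\lambda_n(\theta)=\lambda((\theta\cdot t)^n)/n!$. Powers of linear forms span $E$, so there is a largest $n$ with $\lambda_n\not\equiv0$. Sending $\theta$ to infinity along rays gives $\kappa_n(\pi)\lambda_n(\theta)\ge0$ for all $\pi$ and $\theta$.

For $n\ge3$ we have $\kappa_n=\pi(1-\pi)\kappa_{n-1}'$, where $\kappa_{n-1}$ is a nonzero polynomial vanishing at 0 and 1. Hence $\kappa_n$ takes both signs, which forces $n=2$. Then $\lambda_2$ is a nonzero nonnegative quadratic form, and its trace $\lambda(c_0)$ is positive. This contradiction proves the claim.

The partial derivatives of $c$, taken at all points $x$, span $E$. Indeed, a functional that annihilates them is constant on the $c(x)$. It is then zero on them, as $\theta=0$ shows, and so it is zero. By the claim we can therefore write $c_0=\sum_jw_jc(x_j)$ with finitely many $w_j>0$, in such a way that the derivative of the right side in $(x_j)_j$ is onto.

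By the implicit function theorem there are nearby rational weights $n_j/M$ for which the image of a bounded set of $(x_j)_j$ still contains a neighborhood of $c_0$. Taking $n_j$ copies of each feature realizes a neighborhood of $Mc_0$. Multiplying all loadings by $M^{-1/2}$ realizes a neighborhood of $c_0$. The shift sets the mean, and moments and cumulants determine each other continuously. $\square$

**Lemma 3 (Polynomial perturbations of the noise).** *Let $u$ be a polynomial with $\int u\varphi=0$. For all small $\epsilon>0$ there is a density $g_\epsilon=\varphi_s*Q$, with $s>0$ and $Q\in\mathcal B$, such that*

$$\Bigl|\log\frac{g_\epsilon(y)}{\varphi(y)}-\epsilon u(y)\Bigr|\le C\epsilon^2(1+|y|)^C,\qquad g_\epsilon(y)\le Ce^{-|y|^2/4}.\tag{2}$$

*The constant $C$ depends only on $u$ and $D$.*

*Proof.* Expand $u=\sum_{1\le|\beta|\le n}c_\beta\,\mathrm{He}_\beta/\beta!$ in Hermite polynomials. Put $c_\beta=0$ for $|\beta|>n$, and let $t=\epsilon^{1/(2n)}$. The numbers $\epsilon t^{-|\beta|}c_\beta$ tend to zero. By Lemma 2 there is a uniformly bounded $W$, distributed as a Bernoulli sum, with

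$$\mathbb E\,\mathrm{He}_\beta(W)=\epsilon t^{-|\beta|}c_\beta,\qquad1\le|\beta|\le4n .$$

Let $g_\epsilon$ be the convolution of $\varphi_{\sqrt{1-t^2}}$ with the law of $tW$. The second bound in (2) is immediate. Also $g_\epsilon(y)/\varphi(y)=\mathbb E\,M(t,y,W)$, where by Mehler's formula

$$M(t,y,w)=(1-t^2)^{-D/2}\exp\Bigl\{\frac{2t\,y\cdot w-t^2|y|^2-t^2|w|^2}{2(1-t^2)}\Bigr\}=\sum_\beta\frac{t^{|\beta|}}{\beta!}\mathrm{He}_\beta(y)\mathrm{He}_\beta(w).$$

For bounded $w$, this function is uniformly bounded on the complex disc $|t|\le1/(2+2|y|)$. When $t(1+|y|)$ is below a small constant, Cauchy's estimate gives

$$g_\epsilon(y)/\varphi(y)=1+\epsilon u(y)+O\bigl(\epsilon^2(1+|y|)^{4n}\bigr),$$

and (2) follows on taking logarithms. For all other $y$, the quantity $\epsilon^2(1+|y|)^{4n}$ is bounded below. There (2) follows from $|\log M|\le C(1+|y|)^2$. $\square$

**Theorem 1 (A best fit has Gaussian residuals).** *Let $f=\varphi_s*P$ be a best fit to $P_0$. Draw $Y\sim P_0$, and then draw $S$ from the fitted conditional law $\varphi_s(Y-x)P(dx)/f(Y)$. Then $Y-S\sim N(0,s^2I)$. Equivalently,*

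$$\int\frac{f(y-b)}{f(y)}\,P_0(dy)=1\qquad\text{for every }b\in\mathbb R^D.\tag{3}$$

*Proof.* Rescale so that $s=1$, and let $\xi=Y-S$. For every density $g$,

$$\frac{(g*P)(Y)}{f(Y)}=\mathbb E\Bigl[\frac{g(\xi)}{\varphi(\xi)}\Bigm|Y\Bigr].$$

Taking $g=\varphi^b$ shows that the left side of (3) equals $\mathbb E\,e^{b\cdot\xi-|b|^2/2}$.

Adding the feature $(\epsilon,b)$ gives $(1-\epsilon)f+\epsilon f^b\in\mathcal F$. By optimality and Fatou's lemma as $\epsilon\downarrow0$, the left side of (3) is at most one. This is the gradient inequality of Lindsay (1983). In particular, $\xi$ has all exponential moments.

Next, $g_\epsilon*P\in\mathcal F$ for the densities of Lemma 3. Jensen's inequality, used as in the EM algorithm (Dempster et al., 1977), gives

$$0\ge\ell(g_\epsilon*P)-\ell(f)\ge\mathbb E\log\frac{g_\epsilon(\xi)}{\varphi(\xi)}=\epsilon\,\mathbb Eu(\xi)+O(\epsilon^2).$$

Applying this to $u$ and $-u$ shows that $\mathbb Eu(\xi)=0$ for every polynomial with $\int u\varphi=0$. So $\xi$ has Gaussian moments and is Gaussian. $\square$

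## 4. Collapse of the noise variance

We fix a reference model with $k\ge1$ features and make the following assumption.

**(A)** The loadings $a_1,\dots,a_k\in\mathbb R^D$ are linearly independent over $\mathbb Q$. The probabilities $q_1,\dots,q_k$ lie in $(0,1)\setminus\{1/2\}$. The noise level $\sigma_0$ is positive.

The condition on the loadings holds for linearly independent vectors. It also holds almost surely for draws from $\mu/\gamma$, even when $k>D$.

For a law $\eta$ on $\{0,1\}^k$ define

$$p_\eta(y)=\sum_z\eta(z)\,\varphi_{\sigma_0}\Bigl(y-\sum_jz_ja_j\Bigr).\tag{4}$$

We use the same notation for signed $\eta$. Let $\eta_0=\bigotimes_j\mathrm{Bern}(q_j)$ and $f_0=p_{\eta_0}$.

**Theorem 2 (Independence or collapse).** *Assume (A) with $k\ge2$. Let the prior be $H$, or $H^{(R)}$ with any $R=R_N\ge1$. There is a neighborhood of $\eta_0$, depending only on the reference model, such that the following holds for every $\eta$ in it and i.i.d. data from $p_\eta$.*

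*(a) If $\eta$ is a product law, the posterior of $\sigma$ converges weakly to the point mass at $\sigma_0$, almost surely.*

*(b) If $\eta$ is not a product law, the noise collapses.*

**Theorem 3 (Other departures from the model).** *Let the prior be as in Theorem 2.*

*(a) Assume (A). There is a nonconstant $w\in L^2(f_0)$ with the following property. If $h$ is bounded, $\int hf_0=0$ and $\int hwf_0\ne0$, then the noise collapses for data from $(1+\kappa h)f_0$, for every sufficiently small $\kappa\neq0$.*

*(b) The noise collapses for every $P_0$ with finite second moment whose support is disjoint from arbitrarily large balls. This includes laws with bounded support, and laws on a half-space with finite second moment.*

The proofs go through Lemma 1, so Theorems 2(b) and 3 also hold for the sieve with $K_N\to\infty$. Collapse has the following consequence for denoising.

**Corollary 1 (Interpolation).** *If the noise collapses, then almost surely $N^{-1}\sum_n|Y_n-S_n|^2\to0$ in posterior probability. In Theorem 2(b), the mean squared distance from the fitted signals $S_n$ to the true signals therefore tends to $D\sigma_0^2$, which is the error of the raw data.*

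*Proof.* Put $\hat\sigma^2=(ND)^{-1}\sum_n|Y_n-S_n|^2$. Given $S_{1:N}$, the likelihood of $\sigma$ is increasing on $(0,\hat\sigma]$. If $\hat\sigma\ge2\delta$, the conditional posterior probability of $\{\sigma\ge\delta\}$ is thus at least the prior probability of $[\delta,2\delta]$. Hence $\Pi(\hat\sigma\ge2\delta\mid Y_{1:N})\le C\,\Pi(\sigma\ge\delta\mid Y_{1:N})\to0$. The second statement follows from the triangle inequality and the strong law. $\square$

### 4.1 Proof of Theorem 2(b) via a local expansion

From now on we rescale so that $\sigma_0=1$. For $\tau=(\pi_j,\theta_j)_{j\le k}$, let $B_\tau$ be the Bernoulli sum with these features and no shift, and let $f_\tau=\varphi*B_\tau$. Put $\tau_0=(q_j,a_j)_{j\le k}$ and $B_0=B_{\tau_0}$. We write $\dot f$ for the derivative of $f_\tau$ at $\tau_0$ in a direction $\dot\tau=(\dot\pi_j,\dot\theta_j)_{j\le k}$. Let $\rho(f,g)=\|\sqrt f-\sqrt g\|_2$.

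The next two lemmas are proved in the appendix. The first says that every good fit contains approximate copies of the true features. The second says that these can be removed in a stable way.

**Lemma 4 (Extracting the features).** *If $f_n\in\mathcal F$ and $f_n\to f_0$ in $L^1$, then for large $n$ we have $f_n=F_n*B_{\tau_n}$, where $F_n$ is a subprobability density and $\tau_n\to\tau_0$.*

**Lemma 5 (Deconvolution).** *There is a constant $C$ such that $\rho(F,\varphi)\le C\rho(F*B_\tau,f_\tau)$ for all $\tau$ near $\tau_0$ and all subprobability densities $F$.*

We now identify the perturbations of $f_0$ that can have a best fit.

**Lemma 6 (Perturbations with a best fit).** *Let $\bar\tau_n\to\tau_0$ and $0<\kappa_n\to0$. Let $h_n$ be uniformly bounded functions converging pointwise to $h$. Suppose that each $p_n=(1+\kappa_nh_n)f_{\bar\tau_n}$ is a probability density with a best fit. Then there are $u\in L^2(\varphi)$ and a pair $(c,\dot\tau)\ne0$ such that*

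$$c\,hf_0=\dot f+(u\varphi)*B_0 .\tag{5}$$

*Proof.* Let $f_n$ be a best fit to $p_n$, and write $\mathrm{KL}(p,f)=\int p\log(p/f)$.

*Step 1: rescaling the error.* The inequality $\log x\ge2(1-x^{-1/2})$ and optimality give

$$\rho(p_n,f_n)^2+1-\int f_n\le\mathrm{KL}(p_n,f_n)\le\mathrm{KL}(p_n,f_{\bar\tau_n})\le C\kappa_n^2 .\tag{6}$$

So $f_n\to f_0$ in $L^1$, and Lemma 4 gives $f_n=F_n*B_{\tau_n}$. Put $\epsilon_n=\kappa_n+|\tau_n-\bar\tau_n|$. Then $\rho(f_n,f_{\tau_n})\le C\epsilon_n$, and Lemma 5 gives $\rho(F_n,\varphi)\le C\epsilon_n$. Along a subsequence,

$$\frac{\kappa_n}{\epsilon_n}\to c,\qquad\frac{\tau_n-\bar\tau_n}{\epsilon_n}\to\dot\tau,\qquad u_n:=\frac2{\epsilon_n}\Bigl(\sqrt{F_n/\varphi}-1\Bigr)\to u\ \text{ weakly in }L^2(\varphi),$$

where $c+|\dot\tau|=1$. Since $(F_n-\varphi)/\epsilon_n=u_n\varphi+\epsilon_nu_n^2\varphi/4$ and $\int F_n=\int f_n$, (6) implies $\int u\varphi=0$.

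We use the inner product $\langle g,g'\rangle=\int gg'/f_0$ and its norm. For $v\in L^2(\varphi)$ define

$$\zeta_v=c\,hf_0-\dot f-(v\varphi)*B_0,\qquad\zeta=\zeta_u .$$

By Jensen's inequality, $\|\zeta_v-\zeta_{v'}\|\le\|v-v'\|_{L^2(\varphi)}$. We must show that $\zeta=0$. The decomposition

$$p_n-f_n=\kappa_nh_nf_{\bar\tau_n}-(f_{\tau_n}-f_{\bar\tau_n})-(F_n-\varphi)*B_{\tau_n}$$

shows that, for bounded continuous $w$,

$$\epsilon_n^{-1}\int(p_n-f_n)w\to\int\zeta w .\tag{7}$$

In particular $\int\zeta=0$.

*Step 2: optimality.* For bounded continuous $w$, Jensen's inequality and $\int f_n\le1$ give

$$\mathrm{KL}(p_n,f_n)\ge\epsilon_n\int p_nw-\log\int f_ne^{\epsilon_nw}\ge\epsilon_n\int(p_n-f_n)w-\frac{\epsilon_n^2}2\int f_nw^2-O(\epsilon_n^3).$$

Using (7) and taking the supremum over $w$, we obtain

$$\liminf_n\epsilon_n^{-2}\,\mathrm{KL}(p_n,f_n)\ge\|\zeta\|^2/2 .$$

Now let $v$ be a polynomial with $\int v\varphi=0$. Take $g_\epsilon$ from Lemma 3 for this polynomial, and put $f_n'=g_{\epsilon_n}*B_{\tau_n}\in\mathcal F$. Both $f_n'$ and $f_{\bar\tau_n}$ are sums of $2^k$ positive terms. Comparing them term by term with (2) shows that $L_n=\log(f_n'/p_n)$ satisfies

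$$|L_n|\le C\epsilon_n(1+|y|)^C,\qquad L_n/\epsilon_n\to-\zeta_v/f_0\ \text{ pointwise}.$$

We have $\mathrm{KL}(p_n,f_n')=\int p_n(e^{L_n}-1-L_n)$, and the integrand lies between $0$ and $(p_n+f_n')L_n^2/2$. Dominated convergence gives $\epsilon_n^{-2}\,\mathrm{KL}(p_n,f_n')\to\|\zeta_v\|^2/2$.

Since $f_n$ is a best fit, $\|\zeta\|\le\|\zeta_v\|$. By density of the polynomials this holds for all mean-zero $v\in L^2(\varphi)$. Hence $\zeta$ is orthogonal to $(v\varphi)*B_0$ for all such $v$. Taking $v=\varphi^b/\varphi-1$ and using $\int\zeta=0$ yields

$$\int\langle\zeta,\varphi^{b+x}\rangle\,B_0(dx)=0\qquad\text{for all }b.\tag{8}$$

*Step 3: Gaussian residuals.* Put $A_n(b)=\int F_n^b\,p_n/f_n$. By Theorem 1,

$$\int A_n(b+x)\,B_{\tau_n}(dx)=1\qquad\text{for all }b.$$

Since $A_n\ge0$ and $B_{\tau_n}(\{0\})>0$, the function $A_n$ is bounded. For any bounded function $A$,

$$\sup_b|(1-\pi)A(b)+\pi A(b+\theta)|\ge|1-2\pi|\sup_b|A(b)| .$$

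For large $n$ no weight in $\tau_n$ equals $1/2$. Applying this inequality $k$ times to $A_n-1$ shows that $A_n\equiv1$. Therefore

$$\int F_n^b\Bigl(\frac{p_n}{f_n}-1\Bigr)=1-\int F_n\le C\epsilon_n^2 .\tag{9}$$

Let $r_n=2(1-\sqrt{f_n/p_n})$ and $\tilde r_n=\max(r_n,-1)$. Then $p_n/f_n-1\ge\tilde r_n\ge r_n$. Also $|\tilde r_n|\le2$, and $\tilde r_n\to0$ locally in measure. Write $\sqrt{F_n^b}=\sqrt{\varphi^b}+e_n$, so that $\|e_n\|_2\le C\epsilon_n$. By the Cauchy–Schwarz inequality,

$$\Bigl|\int(F_n^b-\varphi^b)\tilde r_n\Bigr|\le2\|e_n\|_2\Bigl(\int\varphi^b\tilde r_n^2\Bigr)^{1/2}+2\|e_n\|_2^2=o(\epsilon_n).$$

Together with (9), this gives $\int\varphi^br_n\le o(\epsilon_n)$.

The functions $\sqrt{p_n}\,r_n/\epsilon_n$ are bounded in $L^2(dy)$ by (6). Since $p_n-f_n=\sqrt{p_n}\,r_n(\sqrt{p_n}+\sqrt{f_n})/2$, (7) identifies their weak limit as $\zeta/\sqrt{f_0}$. Also $\varphi^b/\sqrt{p_n}\to\varphi^b/\sqrt{f_0}$ in $L^2(dy)$, because $p_n\ge\varphi/C$. It follows that $\langle\zeta,\varphi^b\rangle\le0$ for every $b$.

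By (8), these nonpositive numbers are all zero. So the Laplace transform of $\varphi\zeta/f_0$ vanishes identically, and $\zeta=0$. $\square$

It remains to show that dependence between the features never has the form (5).

**Lemma 7 (Dependence is transverse to the model).** *Let $\Delta$ be a signed measure on $\{0,1\}^k$ whose one-dimensional marginals are zero. If $p_\Delta=\dot f+(u\varphi)*B_0$ for some $u\in L^2(\varphi)$, then $\Delta=0$ and $\dot\tau=0$.*

*Proof.* Let $G(x)=\sum_z\Delta(z)\prod_jx_j^{z_j}$. All three terms have entire Laplace transforms. Evaluate them at $v\in\mathbb C^D$, and write $x_j=e^{a_j\cdot v}$. When $x_1=-(1-q_1)/q_1$, the transform of $B_0$ vanishes, and we get

$$G(x)=\bigl\{\dot\pi_1(x_1-1)+q_1x_1\,\dot\theta_1\cdot v\bigr\}\prod_{j\ge2}(1-q_j+q_jx_j).\tag{10}$$

We may replace $v$ by $v+it$ for any $t$ in the group $T=\{t\in\mathbb R^D:e^{ia_1\cdot t}=1\}$. A character $e^{ia\cdot t}$ is trivial on $T$ only if $a\in\mathbb Za_1$. By (A) and Kronecker's theorem, the resulting points $(x_2,\dots,x_k)$ are dense in a product of circles. In particular, we can choose $v$ so that the product in (10) is nonzero.

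Suppose that $\dot\theta_1\cdot t\ne0$ for some $t\in T$. Choose integers $l\to\infty$ along which $e^{il\,a_j\cdot t}\to1$ for all $j$. At $v+ilt$ the left side of (10) stays bounded and the right side does not, which is impossible. Since $T$ spans $\mathbb R^D$, we conclude that $\dot\theta_1=0$.

Now (10) is a polynomial identity in $x_2,\dots,x_k$. Setting these variables equal to one and using the zero marginal gives $\dot\pi_1=0$. Thus $1-q_1+q_1x_1$ divides $G$.

The same argument applies to every feature. Hence $\dot\tau=0$, and the multi-affine polynomial $G$ is a constant multiple of $\prod_j(1-q_j+q_jx_j)$. Since $G(1,\dots,1)=0$, the constant is zero. $\square$

**Proof of Theorem 2(b).** By Lemma 1 it suffices to show that $p_\eta$ has no best fit when $\eta$ is near $\eta_0$ and is not a product. Suppose instead that non-product laws $\eta_n\to\eta_0$ have best fits.

Let $\bar\eta_n$ be the product of the marginals of $\eta_n$. Then $p_{\bar\eta_n}=f_{\bar\tau_n}$ with $\bar\tau_n\to\tau_0$. Put $\kappa_n=|\eta_n-\bar\eta_n|$ and $\Delta_n=(\eta_n-\bar\eta_n)/\kappa_n$. Along a subsequence $\Delta_n\to\Delta$, where $|\Delta|=1$ and $\Delta$ has zero marginals.

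The functions $h_n=p_{\Delta_n}/p_{\bar\eta_n}$ are uniformly bounded and converge to $p_\Delta/f_0$. Lemma 6 gives $p_{c\Delta}=\dot f+(u\varphi)*B_0$ with $(c,\dot\tau)\neq0$. This contradicts Lemma 7. $\square$

### 4.2 Proof of Theorem 3

*(a)* The Laplace transform of $B_0$ has infinitely many zeros. Choose $k(D+1)+1$ distinct zeros $v_l$, all of which are nonzero. Some nontrivial combination $\sum_lc_le^{v_l\cdot y}$ integrates to zero against every $\dot f$. It also integrates to zero against every $(u\varphi)*B_0$. Let $w$ be its real or imaginary part, chosen to be nonconstant.

Suppose that $(1+\kappa_nh)f_0$ has a best fit along a sequence $\kappa_n\downarrow0$. Then (5) holds, and $c\ne0$ by Lemma 7 with $\Delta=0$. Integrating (5) against $w$ gives $\int hwf_0=0$, a contradiction. For negative $\kappa$, replace $h$ by $-h$. Lemma 1 now gives collapse.

*(b)* Suppose that $f$ is a best fit, and let $m(dy)=P_0(dy)/f(y)$. Since $f$ is bounded below on bounded sets, (3) shows that $m$ gives uniformly bounded mass to unit cubes. Since $f$ is the convolution of a Gaussian density with a finite measure, its suprema over the unit lattice cubes are summable. Hence $\int f^b\,dm\to0$ when $b$ runs through the centers of growing balls that miss the support of $P_0$. This contradicts (3), and Lemma 1 applies. $\square$

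## 5. Truncations of the beta process

Theorem 2 holds for $H^{(R)}$ even when $R=1$, because one group can hold any number of atoms. A sieve of fixed size behaves differently. The property that matters is a bound on the total mass.

**Theorem 4 (Stability under bounded mass).** *Assume (A). Let the prior be the sieve $H^{[K]}$ with fixed $K\ge k$, or the beta process conditioned on $H(\Theta)\le M$ with fixed $M>\sum_jq_j$. For every $\delta>0$ there is a neighborhood of $\eta_0$ such that, for each $\eta$ in it and i.i.d. data from $p_\eta$,*

$$\Pi(|\sigma-\sigma_0|\ge\delta\mid Y_{1:N})\to0\quad\text{a.s.}$$

We prove this together with Theorem 2(a), by the testing method of Schwartz (1965). We keep $\sigma_0=1$. We also take $\eta$ so close to $\eta_0$ that the characteristic function of the true signal has modulus at least $c_*=\frac12\prod_j|1-2q_j|$ everywhere.

**Lemma 8 (The mass needed to imitate noise).** *For each $\delta>0$ there is a constant $C_\delta$, uniform over these $\eta$, with the following property. Suppose $M\ge1$, $H(\Theta)\le M$ and $|\sigma^2-1|\ge\delta$. Then the first coordinates of $\varphi_\sigma*P_H$ and $p_\eta$ are at Kolmogorov distance at least $d_M=e^{-C_\delta M}$.*

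*Proof.* There is an absolute constant $C_0$ such that, for all real $a$ and all $T>0$,

$$\frac1{2T}\int_0^{2T}-\log|1-\pi+\pi e^{iat}|\,dt\le C_0\pi .$$

For $\pi\le1/4$ this follows because the modulus is at least $1-2\pi$. For $\pi>1/4$ it follows because the modulus is at least $|\cos(at/2)|$. Summing over the atoms, we find $t\in[T,2T]$ at which the characteristic function of the first coordinate of $P_H$ has modulus at least $e^{-2C_0M}$.

Take $T^2=C_1M$ with $C_1$ large in terms of $\delta$. At this $t$, the true characteristic function has modulus between $c_*e^{-t^2/2}$ and $e^{-t^2/2}$. The fitted one has modulus at least $2e^{-t^2/2}$ if $\sigma^2\le1-\delta$, and at most $c_*e^{-t^2/2}/2$ if $\sigma^2\ge1+\delta$. The two therefore differ by at least $c_*e^{-2T^2}/2$.

If the Kolmogorov distance is $d$, integration by parts on $[-L,L]$ bounds this difference by $(4+4LT)d+2\,\mathbb P_\eta(|Y|>L)$. Taking $L$ to be a large multiple of $\sqrt M$ proves the lemma. $\square$

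Let $\Lambda_N=\prod_n(\varphi_\sigma*P_H)(Y_n)/p_\eta(Y_n)$ and $\mathcal A_M=\{H(\Theta)\le M,\ |\sigma^2-1|\ge\delta\}$. Let $E_N$ be the event that the empirical distribution function of the first coordinate is within $d_M/2$ of the true one. The Dvoretzky–Kiefer–Wolfowitz inequality (Massart, 1990) bounds the probability of a uniform deviation of size $x$ by $2e^{-2Nx^2}$. With Lemma 8 and Fubini's theorem it gives

$$\mathbb P(E_N^c)\le2e^{-Nd_M^2/2},\qquad\mathbb E\Bigl[\mathbf 1_{E_N}\int_{\mathcal A_M}\Lambda_N\,d\Pi\Bigr]\le2e^{-Nd_M^2/2}.\tag{11}$$

**Proof of Theorem 4.** Under either prior the total mass is at most some fixed $M\geq 1$. By (11), Markov's inequality and the Borel–Cantelli lemma, almost surely $\int_{\mathcal A_M}\Lambda_N\,d\Pi\le e^{-Nd_M^2/3}$ for all large $N$.

Both priors charge every neighborhood of $(B_0,1)$. As in Lemma 1, it follows that almost surely

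$$\liminf_N\frac1N\log\int\Lambda_N\,d\Pi\ge-\mathrm{KL}(p_\eta,f_0).$$

For $\eta$ near $\eta_0$, this divergence is below $d_M^2/4$. The posterior probability of $\mathcal A_M$ therefore tends to zero. $\square$

**Proof of Theorem 2(a).** Almost surely, $\max_{n\le N}|Y_n|\le\log N$ for all large $N$. With prior probability at least $N^{-C}$, the first group consists of exactly $k$ atoms within $N^{-2}$ of the true features, and $|\sigma-1|\le N^{-2}$. On this event the likelihood ratio computed from the first group alone is at least $1/2$.

The other groups are independent of the first. They multiply the likelihood by at least $\prod_i(1-\pi_i)^N$, where the product runs over their atoms. The expectation of this product is at least

$$\exp\Bigl\{-\int\bigl(1-(1-\pi)^N\bigr)d\nu\Bigr\}=\exp\Bigl\{-\sum_{n=0}^{N-1}\frac{\gamma\alpha}{\alpha+n}\Bigr\}.$$

Hence, almost surely, $\int\Lambda_N\,d\Pi\ge N^{-C}$ for all large $N$.

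Take $M=(\log N)/(4C_\delta)$, so that $d_M=N^{-1/4}$. By (11) and the Borel–Cantelli lemma, the posterior probability of $\mathcal A_M$ tends to zero almost surely.

The total mass $H(\Theta)$ has all exponential moments. Therefore

$$\mathbb E\int_{\{H(\Theta)>M\}}\Lambda_N\,d\Pi=\Pi(H(\Theta)>M)$$

decays faster than every power of $N$. So the posterior probability of $\{H(\Theta)>M\}$ also tends to zero almost surely. $\square$

## 6. Conclusion

Near a reference model satisfying (A), the limiting posterior noise level of the linear-Gaussian beta process model takes only two values. It is correct when the features are independent, and it is zero when they are not. The same holds for every group truncation of the stick-breaking construction. Conditioning on a bound for the total mass restores local stability while keeping infinitely many atoms.

We have not proved collapse for strongly dependent features, or for reference models in which a feature has probability exactly 1/2. We also give no rate at which $\sigma$ tends to zero, and for very weak dependence the required sample size may be very large. Growing dimension and features with real-valued weights are not covered.

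## Appendix

### A1. Proof of Lemma 4

We use two classical facts (Sato, 1999, Theorems 9.3 and 25.17). A weak limit of shifted sums of independent, uniformly negligible random vectors is infinitely divisible. The Laplace transform of an infinitely divisible law with all exponential moments has no zeros in $\mathbb C^D$.

*Limiting features.* First let $Q_n\in\mathcal B$ converge vaguely, and hence weakly, to $f_0$. Flip their features so that all weights are at most $1/2$. Then

$$|\hat Q_n(t)|^2\le\exp\Bigl\{-\sum_i\pi_{ni}(1-\cos\theta_{ni}\cdot t)\Bigr\}.$$

By (A), $\hat f_0$ has no real zeros. Averaging the exponent over the unit ball shows that the numbers $s_{ni}=\pi_{ni}\min(1,|\theta_{ni}|^2)$ satisfy $\sum_is_{ni}\le C$ for large $n$. Order the features by decreasing $s_{ni}$, padding the list with trivial features, so that $s_{ni}\le C/i$.

If $s_{ni}$ stays away from zero, tightness of $Q_n$ forces $\theta_{ni}$ to stay bounded. Along a subsequence, then, each feature either has $s_{ni}\to0$ or converges to a nondegenerate *limiting feature*.

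*Zeros of the Laplace transform.* Let $B^{(I)}$ be the limit law of the sum of the first $I$ features. Dividing characteristic functions shows that the rest of $Q_n$ converges to a law $Q^{(I)}$, with $f_0=B^{(I)}*Q^{(I)}$. After centering these laws, Jensen's inequality bounds the real Laplace transform of $Q^{(I)}$ by that of $f_0$. Thus every zero of the transform of a limiting feature is a zero of the transform of $f_0$.

The converse also holds. By the same bound, the centered $Q^{(I)}$ converge along a subsequence as $I\to\infty$, together with their complex Laplace transforms. Since $s_{ni}\le C/i$, a diagonal argument and the first fact show that the limit is infinitely divisible. By the second fact its transform has no zeros. So at any given point the transform of some $Q^{(I)}$ is nonzero. Each zero of the transform of $f_0$ is therefore a zero for some limiting feature.

*Identification.* Let $\omega$ be the principal logarithm of $-1$. The zeros of $1-\pi+\pi e^{\theta\cdot v}$ form the hyperplanes

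$$\Bigl\{v\in\mathbb C^D:\ \theta\cdot v=\log\frac{1-\pi}\pi+l\omega\Bigr\},\qquad l\text{ odd}.$$

A hyperplane covered by countably many hyperplanes equals one of them. Apply this to the hyperplane with $l=1$ of $(q_j,a_j)$. Some limiting feature $(\pi,\theta)$ must satisfy

$$\theta=la_j,\qquad\log\frac{1-\pi}{\pi}=l\log\frac{1-q_j}{q_j}$$

for an odd $l$. Applying the same reasoning to the hyperplane with $l=1$ of this limiting feature gives $a_{j'}=l'\theta$ for some $j'$ and some odd $l'$. By (A), $j'=j$ and $l=\pm1$. Up to flipping, the limiting feature is thus $(q_j,a_j)$. Different $j$ give different limiting features.

*Passing to the closure.* This argument applies to every sequence $Q_n\to f_0$. So for each small $\delta>0$ there is an open vague neighborhood $\mathcal V$ of $f_0$ in which every $Q\in\mathcal B$ factors as $Q'*B_\tau$ with $|\tau-\tau_0|\le\delta$. Taking convergent subsequences of $\tau$ and vague limits of $Q'$ extends this factorization to $\bar{\mathcal B}\cap\mathcal V$, with $Q'$ a subprobability measure. Finally, $f_n\in\bar{\mathcal B}$, and its factor $F_n$ has a density because $B_{\tau_n}(\{0\})F_n\le f_n$. $\square$

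### A2. Proof of Lemma 5

We remove the features one at a time. Let $G_0$ be the convolution of $\varphi$ with a law supported in a fixed ball. Let $B$ be the law of one feature $(\pi,\theta)$, ranging over a compact subset of $(0,1)\times(\mathbb R^D\setminus\{0\})$. It suffices to show that $\rho(G,G_0)\le C\rho(G*B,G_0*B)$ for every subprobability density $G$.

Put $\psi(x)=\min(x^2,|x|)$, and define

$$x=\frac G{G_0}-1,\qquad X=\frac{G*B}{G_0*B}-1,\qquad e=G_0\,\psi(x),\qquad E=(G_0*B)\,\psi(X).$$

Up to absolute constants, $\int e$ and $\int E$ are the two squared distances. A direct calculation gives

$$x(y)=(1+r(y))X(y+\theta)-r(y)\,x(y+\theta),\qquad r(y)=\frac{(1-\pi)G_0(y+\theta)}{\pi G_0(y)}\le C\exp(-\theta\cdot y).\tag{12}$$

Consider the half-space $\theta\cdot y\ge0$. There $r\le r_*$ for a constant $r_*\ge1$. Write $x'=x(y+\theta)$. Since $\psi(a+b)\le4\psi(a)+4\psi(b)$, (12) gives

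$$e(y)\le CE(y+\theta)+CG_0(y)\,\psi(r(y)x').$$

We bound the last term in two cases.

*Case $x'\le2r_*$.* Since also $x'\ge-1$, we have $x'^2\le C\psi(x')$. Hence

$$G_0(y)\psi(r(y)x')\le G_0(y)r(y)^2x'^2\le Cr(y)\,e(y+\theta).$$

*Case $x'>2r_*$.* Apply (12) at $y+\theta$ and use $x\ge-1$. This gives $X(y+2\theta)\ge(x'-r_*)/(1+r_*)\ge x'/C$. Hence

$$G_0(y)\psi(r(y)x')\le CG_0(y+\theta)\,x'\le CE(y+2\theta).$$

In both cases,

$$e(y)\le CE(y+\theta)+CE(y+2\theta)+C\exp(-\theta\cdot y)\,e(y+\theta).$$

For integers $l\ge0$, let $I_l$ be the integral of $e$ over $\{\theta\cdot y\ge l|\theta|^2\}$. These numbers are finite and nonincreasing, and they satisfy

$$I_l\le C\int E+C\exp(-l|\theta|^2)\,I_{l+1}.$$

For a fixed large $l$ the last coefficient is at most $1/2$, so $I_l\le2C\int E$. Descending in $l$ gives $I_0\le C\int E$.

Flipping the feature only translates $G*B$ and $G_0*B$. The same argument therefore covers the half-space $\theta\cdot y\le0$. $\square$
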